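# How much can a network learn from one gradient step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One gradient step on the first layer, followed by ridge regression on the second, is the standard solvable model of feature learning. Sharp results for it have been confined to sample sizes and widths proportional to the dimension $d$. We determine its limiting risk on multi-index targets when the batch size, sample size, width, step size and a spike in the input covariance are all powers of $d$. If the smaller of the width and the sample size is $d^\kappa$, then the degree-$j$ component of the target is learned when $j\gamma<\kappa$ and lost when $j\gamma>\kappa$, for an explicit exponent $\gamma$.

For a target of degree $q$ and information exponent $k$, this settles two questions.

- With order $d$ samples and a spike $d^\beta$, the best known sufficient condition was $\beta>1-1/k$. The exact threshold is $(1-1/q)/3$ for $k=2$ and $(1-1/q)/2$ for every $k\ge3$.
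- With isotropic inputs and $k\ge2$, the sample complexity exponent is $kq/(q+1)$ rather than $k$. The network can therefore learn the target while every neuron stays asymptotically orthogonal to it, contrary to a conjecture of Dandi et al.

## 1 Introduction

Neural networks differ from kernel methods in that training changes their features. The simplest procedure that shows the difference takes one large gradient step on the first layer of a two-layer network and then refits the second layer (Ba et al., 2022; Damian et al., 2022).

Before the step, the picture is precise. For isotropic inputs, a random feature model with $m$ neurons and $N$ samples learns the polynomials of degree less than $\log_d\min(N,m)$ (Mei et al., 2022). After the step, two questions have remained open.

The first concerns inputs with variance $d^\beta$ along the hidden direction. For a link of degree $q$ and order $d$ samples, Ba et al. (2023) showed that kernel ridge regression has the threshold $\beta=1-1/q$. For one gradient step they obtained only a sufficient condition, $\beta>1-1/k$, where $k$ is the information exponent.

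The second concerns isotropic inputs. Dandi et al. (2024) showed that one large step needs a batch of about $d^k$ samples to give the neurons a non-vanishing overlap with the target. They conjectured that, in directions without such an overlap, a network with $\min(N,m)=O(d^\kappa)$ still learns only polynomials of degree at most $\kappa$. They proved this when all sizes are proportional to $d$.

Both are instances of one question:

> *Which components of the target does one gradient step make learnable, at a given sample size and width?*

We answer it in three parts.

**1. Three sources of alignment.** In Section 3 we show that the overlap $\delta$ of a neuron with the hidden subspace comes from the initialization, the population gradient, or the sampling fluctuation of the gradient. Whichever dominates, the trained features approximate every degree-$j$ polynomial of the hidden variables with coefficient norm about $\delta^{-j}$ (*cf.* Theorem 2).

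**2. The limiting risk.** In Section 4 we prove a matching lower bound for all ridge penalties, including zero. This gives the limit of the optimally regularized risk away from the transition points (*cf.* Theorem 4). The activation need only be Lipschitz, so the ReLU is covered.

**3. Exact thresholds for spiked and isotropic inputs.** In Section 5 we resolve the two questions above (*cf.* Corollaries 5 and 6). For $k\ge3$, one step halves the spike exponent that a kernel needs, and it does so even if the step is taken on random labels.

### 1.1 Related works

With all sizes proportional to $d$, the risk after one step is studied by Ba et al. (2022), Moniri et al. (2024), Cui et al. (2024) and Dandi et al. (2025). Extensions treat structured inputs (Demir and Dogan, 2025; arXiv:2612.15423) and a second step (Moniri and Hassani, 2026). The closest precedent is Moniri et al. (2024), who showed for $k=1$ that a vanishing rank-one update creates polynomial features whose degree grows with the step size. For $k\ge2$ the useful part of the update is smaller than its full-rank noise, so a low-rank approximation of the gradient does not capture it.

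Untrained features on spiked inputs are analyzed by Ghorbani et al. (2020). Mousavi-Hosseini et al. (2023) give sufficient conditions for gradient flow on such inputs. Maennel et al. (2020) showed that training on random labels aligns the weights with the principal components of the data. Our lower bounds concern the one-step procedure: principal component analysis, or many steps with data reuse (Lee et al., 2024), can do better.

Two of our tools have earlier uses. The initial second-layer weight serves as a polynomial parameter in Abbe et al. (2022). Lobo et al. (2026) expand the kernel of a Lipschitz activation in its covariance through Price's theorem, and we use that expansion in Lemma B.2.

## 2 Problem Setting and Preliminaries

The procedure below is rotation equivariant, so we place the hidden subspace on the first $r$ coordinates, with $r$ fixed. The data are
$$x=(\sqrt\theta\,z,\;v),\qquad z\sim\mathcal N(0,I_r),\quad v\sim\mathcal N(0,I_{d-r}),\qquad y=g(z)+\text{noise},$$
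where $\theta=d^\beta$ and $\beta\in[0,1)$. The noise is independent of $x$ and centered, with all moments finite. Write $g=\sum_jg_j$ for the decomposition by Hermite degree, and $k=\min\{j:g_j\ne0\}$.

Neuron $i\le m$ has parameters $\xi_i=(w_i^0,a_i,b_i)$, drawn i.i.d. Training has two stages.

- On a batch of $n$ samples, we set
$$w_i=w_i^0+a_i\Delta_i,\qquad \Delta_i=\frac\eta n\sum_{l=1}^ny_l\,\sigma'(\langle w_i^0,x_l\rangle+b_i)\,x_l .$$
This is a gradient step of size $\eta m$ on the half squared loss of $m^{-1}\sum_ia_i\sigma(\langle w_i,x\rangle+b_i)$, with the initial output subtracted.
- Let $\phi_i(x)=\sigma(\langle w_i,x\rangle+b_i)$, $\Phi=m^{-1/2}(\phi_i)_{i\le m}$ and $f_c=\langle c,\Phi\rangle$. On $N$ fresh samples, we compute
$$\hat c_\lambda=\arg\min_c\ \frac1N\sum_{l=1}^N(\tilde y_l-f_c(\tilde x_l))^2+\lambda|c|^2,$$
taking the minimum-norm solution at $\lambda=0$.

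The risk is $\mathcal R(\lambda)=\|f_{\hat c_\lambda}-g\|^2$, where $\|\cdot\|$ is the $L^2$ norm over a test input. Let $G$ denote a standard Gaussian and put $\mu_j(b)=\mathbb E[\sigma(G+b)\mathrm{He}_j(G)]$.

**Assumption 1 (Main assumptions).**

1. (**Initialization**) The variables $w^0,a,b$ are independent. The weight $w^0$ is $\mathcal N(0,I_d/d)$ or uniform on the unit sphere, $a$ is uniform on $[-1,1]$, and $b$ has a fixed law with bounded support.
2. (**Activation**) $\sigma$ is Lipschitz, and with positive probability $\mu_j(b)\neq0$ for all $j\ge0$.
3. (**Target**) $g\ne0$ is fixed, has polynomial growth, and has $k\ge1$. With $Q(t)=\mathbb E[g(z)\langle t,z\rangle^k]/k!$, no nonzero homogeneous polynomial vanishes on the range of $\nabla Q$.
4. (**Polynomial regime**) Each of $n,N,m,\eta$ is of the order of a fixed power of $d$. We have $n\asymp d^s$ with $s\ge1$, and $\min(N,m)\asymp d^\kappa$ with $\kappa>0$. If $k=1$, then $s+\beta>1$.

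Item 2 allows $b=0$ if no Hermite coefficient of $\sigma$ vanishes. If $b$ has a density, it holds for every non-affine Lipschitz $\sigma$, because $\mu_j$ is the $j$-th derivative of the non-polynomial analytic function $\mu_0$.

The condition on $Q$ is automatic for $r=1$. For $k=2$ it says that the expected Hessian of $g$ is invertible, as in Damian et al. (2022). The corner excluded in item 4 is the one studied in the proportional-regime papers above, where the risk depends on constant factors.

**Notation.** We write $|\cdot|$ for the Euclidean norm. For a random variable $X$, both $X\lesssim A$ and $X=O(A)$ mean $\|X\|_{L^p}\le C_pA$ for every finite $p$, over all the randomness. For any $\varepsilon>0$, polynomially many such variables are then simultaneously at most $d^\varepsilon A$, outside an event of superpolynomially small probability. We call such events *negligible*. By Cauchy–Schwarz, they can be discarded from expectations of variables with polynomially bounded moments.

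## 3 Feature learning as a weak alignment of the neurons

Four scales describe the step:
$$\rho=\eta\sqrt{d/n},\qquad \delta_0=\sqrt{\theta/d},\qquad \delta_{\rm s}=\eta\theta\,\delta_0^{k-1},\qquad \delta_{\rm f}=\eta\theta/\sqrt n .$$
The first is the size of the update outside the hidden subspace. The others are the overlaps produced by the initialization, the population gradient and its fluctuation. Define $\delta$ and $\gamma$ by
$$\delta=\max(\delta_0,\delta_{\rm s},\delta_{\rm f})\asymp d^{-\gamma/2}.$$
We call the step *admissible* if $\rho\lesssim1$ and $\delta\lesssim1$, so that preactivations remain of order one. Unless stated otherwise, all results assume Assumption 1 and an admissible step. The largest such step gives the smallest $\gamma$, namely
$$\gamma_*=\max\big\{0,\ \min\{1-2\beta,\ k-s-(k+1)\beta\}\big\}.\tag{1}$$

Write $\langle w_i,x\rangle=\langle\tau_i,z\rangle+\langle\omega_i,v\rangle$. The following lemma is proved in Appendix A.

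**Lemma 1.** *We have $|\tau_i|\lesssim\delta$ and $\langle\Delta_i,x\rangle\lesssim1$. There are a constant $C$ and a unit vector $\bar\omega$, depending on the batch, with the following property. With probability tending to one, the projections $\omega_i^\perp$ of the $\omega_i$ onto $\bar\omega^\perp$ satisfy*
$$\tfrac12\le|\omega_i^\perp|\le|\omega_i|\le C,\qquad|\langle\omega_i^\perp,\omega_{i'}^\perp\rangle|\le\delta_0^{1/2}\qquad\text{for all }i\neq i'.$$

The degree-$j$ signal in a feature thus has size at most about $\delta^j$, while the gradient noise in it can be of order one. The next theorem, proved in Appendix C.1, shows that this signal can nevertheless be extracted. Here $\phi_\xi$ is the trained feature with initial parameters $\xi$, and $\mathbb E_\xi$ averages over $\xi$ with the batch fixed.

**Theorem 2 (Representation of polynomials).** *For every polynomial $P$ of degree $J$ on $\mathbb R^r$ and every $\varepsilon>0$, there is a weight $\alpha(\xi)$, depending on the batch, such that*
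$$\alpha\lesssim d^\varepsilon\delta^{-J}\qquad\text{and}\qquad\mathbb E\,\big\|\mathbb E_\xi[\alpha\,\phi_\xi]-P(z)\big\|^2\to0 .$$

## 4 Feature learning as a lower cost per degree

Small overlaps alone do not give a lower bound, since a weakly regularized second layer could amplify them. The next result, proved in Appendix C.2, limits this amplification.

**Theorem 3 (Conditioning of the trained features).** *For every $\varepsilon>0$, the following hold with probability tending to one.*

*(a) $\|f_c\|^2\ge d^{-\varepsilon}|c|^2/m$ for all $c\in\mathbb R^m$.*

*(b) If $m/N$ grows as a positive power of $d$, then the matrix $\mathsf K=(\langle\Phi(\tilde x_l),\Phi(\tilde x_{l'})\rangle)_{l,l'\le N}$ satisfies $\mathsf K\succeq d^{-\varepsilon}I$.*

Our main result combines the two theorems. Its proof is in Appendix C.3.

**Theorem 4 (Limiting risk).** *There is an $\ell\in(0,\kappa)$, depending only on $\gamma$ and $\kappa$, such that*
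$$\sum_{j:\,j\gamma>\kappa}\|g_j\|^2-o_{\mathbb P}(1)\ \le\ \inf_{\lambda\ge0}\mathcal R(\lambda)\ \le\ \mathcal R(d^{-\ell})\ \le\sum_{j:\,j\gamma\ge\kappa}\|g_j\|^2+o_{\mathbb P}(1).$$

The two sums agree unless $\kappa/\gamma$ is an integer. Each additional degree therefore costs a factor $d^\gamma$ in samples and width.

**Remark (Symmetrized initialization).** The upper bound also holds if the initial output is cancelled by pairing neurons with opposite $a_i$, as in Dandi et al. (2024). The approximating network in the proof then uses one neuron from each pair.

**Remark (Larger steps).** If $\gamma_*>0$, the lower bound with $\gamma=\gamma_*$ extends to steps beyond the admissible range, for penalties $\lambda\ge d^{-\kappa}\,\mathbb E_x|\Phi(x)|^2$. See Appendix C.3.

## 5 Examples under spiked and isotropic inputs

### 5.1 Spiked inputs

**Corollary 5.** *Let $g$ be a polynomial of degree $q$, and let $n\asymp N\asymp d$, $m\gtrsim d$ and $\beta>0$. Define $\beta_*$ by the table below. If $\beta>\beta_*$, the risk tends to zero for a suitable admissible step and penalty. If $\beta<\beta_*$, it is at least $\|g_q\|^2-o_{\mathbb P}(1)$ for every admissible step and every penalty.*

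| | Sufficient condition of Ba et al. (2023), $r=1$ | Exact threshold $\beta_*$ |
|---|---|---|
| $k=1$ | $\beta>0$ | $0$ |
| $k=2$ | $\beta>1/2$ | $(1-1/q)/3$ |
| $k\ge3$ | $\beta>1-1/k$ | $(1-1/q)/2$ |

*Proof.* Take $s=\kappa=1$ in (1). The condition $q\gamma_*<1$ becomes
$$\beta>\min\Big\{\frac{1-1/q}2,\ \frac{k-1-1/q}{k+1}\Big\}.$$
The first term is the smaller one exactly when $k\ge3$. Apply Theorem 4. ∎

With a negligibly small step we have $\gamma=1-\beta$, and Theorem 4 returns the kernel threshold $1-1/q$. At the other extreme, $\gamma_*=0$ once $\beta\ge1/2$. Any link satisfying Assumption 1 is then learned, at any polynomial width.

**Remark (Random labels).** Suppose the labels of the first batch are nonzero, centered and independent of the inputs, with finite moments. The population gradient vanishes, and the proofs apply with $\delta_{\rm s}=0$. The threshold is then $(1-1/q)/2$. So for $k\ge3$ the improvement in the threshold is due entirely to the fluctuation of the gradient, which inherits the covariance of the inputs.

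### 5.2 Isotropic inputs

**Corollary 6.** *Let $\beta=0$, $k\ge2$, $n\asymp N\asymp d^s$ and $m\gtrsim N$, and let $g$ be a polynomial of degree $q$.*

*(a) If $s<kq/(q+1)$, the risk is at least $\|g_q\|^2-o_{\mathbb P}(1)$ for every admissible step and every penalty.*

*(b) If $kq/(q+1)<s<k$ and $\eta\asymp\sqrt{n/d}$, the risk tends to zero for a suitable penalty. Yet $\max_i|\tau_i|/|w_i|\to0$ in probability.*

*Proof.* Here $\gamma_*=\min(1,k-s)$ for $s<k$. Since $q\ge k$, we have $kq/(q+1)>k-1$, so $q\gamma_*-s$ has the sign of $kq/(q+1)-s$. Apply Theorem 4, and Lemma 1 for the overlaps. ∎

The step $\eta\asymp\sqrt{n/d}$ is the giant step of Dandi et al. (2024). Take $g=\mathrm{He}_2+\mathrm{He}_3$ and $n\asymp N\asymp m\asymp d^{7/4}$. No hidden direction acquires a non-vanishing overlap, and $\min(N,m)=O(d^2)$. Their conjecture then predicts a risk of at least $\|\mathrm{He}_3\|^2-o(1)$, whereas the risk tends to zero. In our setting the correct cutoff degree is $\kappa/\gamma$. It agrees with the conjectured one at the two extremes $\gamma=0$ and $\gamma=1$.

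For $k=2$, the exponent $2q/(q+1)$ also improves on the $\tilde O(d^2)$ samples of Damian et al. (2022), at the price of polynomial width.

## 6 Conclusion

After one gradient step, the learnable degree is governed by the rate at which the overlap of the neurons vanishes. This rate gives the exact spike threshold and the exact sample exponent of the procedure. Initialization conventions vary among the papers compared above, and our proofs use the continuous second layer and bounded biases of Assumption 1. The risk at the transitions $j\gamma=\kappa$ and the corresponding law for several steps remain open.

## Appendix A: Properties of the gradient

### A.1 The population gradient

Both initializations can be written as
$$w^0=(\zeta/\sqrt d,\ \nu(t)u),\qquad t=\delta_0\zeta\in\mathbb R^r,$$
with $\nu\equiv1$ in the Gaussian case and $\nu(t)=(1-|t|^2/\theta)^{1/2}$ on the sphere. Here $\zeta$ and $u$ are independent. We have $|\zeta|\lesssim1$, and the density $p_\zeta$ is bounded below on the unit ball, uniformly in $d$. The direction $\hat u=u/|u|$ is uniform, and $|u|-1\lesssim d^{-1/2}\le\delta_0$. The initial preactivation is
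$$U=\langle w^0,x\rangle=\langle t,z\rangle+\nu(t)\langle u,v\rangle,$$
and we write $U_l$ for its value at $x_l$.

**Price's theorem** (Price, 1958). *If $H$ is measurable with polynomial growth, then $\Lambda\mapsto\mathbb E_{Z\sim\mathcal N(0,\Lambda)}H(Z)$ is smooth on positive definite matrices. Its derivatives are bounded on compact sets in terms of the growth bound alone. Its derivative in the direction $E$ is $\frac12\sum_{i,j}E_{ij}\mathbb E[\partial_i\partial_jH]$, with the derivatives of $H$ taken as distributions.*

In this form it follows by differentiating the Gaussian density.

For fixed $u$ and $b$, define
$$A(t)=\mathbb E[y\,\sigma'(U+b)\,z],\qquad B(t)=\mathbb E[y\,\sigma'(U+b)\langle\hat u,v\rangle],$$
so that $\mathbb E[y\,\sigma'(U+b)v]=B(t)\hat u$.

Suppose $|u|\in[1/2,2]$ and $|t|\le1/2$, which fails only on a negligible event. Averaging over $v$ turns $\sigma'(U+b)$ and $\sigma'(U+b)\langle\hat u,v\rangle$ into smooth functions of $(\langle t,z\rangle,\nu(t)|u|)$ with bounded derivatives. Hence $A$ and $B$ have bounded derivatives of every order.

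Taylor expand these functions in $\langle t,z\rangle$. Since $g$ is orthogonal to polynomials of degree less than $k$,
$$A(t)=\tilde\mu_k\nabla Q(t)+O(|t|^k),\qquad B(t)=O(|t|^k).\tag{2}$$
Here $\tilde\mu_k=\mathbb E\,\sigma^{(k)}(|u|G+b)=\mu_k(b)+O(d^{-1/2})$.

### A.2 Proof of Lemma 1

We have $\tau=t+a\eta\theta\,n^{-1}\sum_ly_l\sigma'(U_l+b)z_l$. By (2) and Rosenthal's inequality, the empirical average is $O(\delta_0^{k-1}+n^{-1/2})$. Thus $|\tau|\lesssim\delta$.

Let $F_0=1$, and let $F_i=\sigma'(\langle w_i^0,x\rangle+b_i)-\mu_1(b_i)$ for $i\ge1$. Conditionally on the initialization, put
$$\Gamma_i=(nd)^{-1/2}\sum_l\big(y_lF_i(x_l)v_l-\mathbb E[yF_iv]\big).$$
By (2), $\eta B(t)\lesssim\eta\delta_0^k\le\delta_{\rm s}\delta_0\lesssim\delta_0$. The $v$-block of $\Delta_i$ is therefore $\rho(\Gamma_i+\mu_1(b_i)\Gamma_0)+O(\delta_0)$, and
$$\omega_i=u_i+a_i\rho\,\Gamma_i+a_i\rho\,\mu_1(b_i)\Gamma_0+O(\delta_0).\tag{3}$$

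Fix $i,i'\ge0$ and let $\Pi$ project onto the span of $u_i$ and $u_{i'}$, where $u_0=0$. The subtracted means lie in this span, and Rosenthal's inequality gives $|\Pi\Gamma_i|\lesssim d^{-1/2}$.

Now condition on all $(y_l,z_l,\Pi v_l)$. The coordinates of $(\Gamma_i,\Gamma_{i'})$ orthogonal to the span are then i.i.d. centered Gaussian pairs, with cross-covariance $(nd)^{-1}\sum_ly_l^2F_i(x_l)F_{i'}(x_l)$. Since $n\gtrsim d$,
$$\langle\Gamma_i,\Gamma_{i'}\rangle=\mathbb E[y^2F_iF_{i'}]+O(d^{-1/2}).$$

For $i\neq i'$, the joint covariance of $z$ and the preactivations involved is $I+O(\delta_0)$. At covariance $I$ the expectation vanishes, because $\mathbb E\sigma'(G+b)=\mu_1(b)$. By Price's theorem it is $O(\delta_0)$.

So distinct vectors among $\Gamma_0,\dots,\Gamma_m,u_1,\dots,u_m$ have inner products $O(\delta_0)$. Also $|\Gamma_0|^2=\mathbb Ey^2+O(\delta_0)$ and $|\Gamma_i|^2\le C+O(\delta_0)$. Together with the first paragraph, this gives $\langle\Delta_i,x\rangle\lesssim1$.

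Take $\bar\omega=\Gamma_0/|\Gamma_0|$. By (3), $\omega_i^\perp=u_i+a_i\rho\Gamma_i+O(\delta_0)$, and a union bound gives the remaining claims. ∎

## Appendix B: Technical lemmas and their proofs

**Lemma B.1 (Decorrelation).** *Let $H(\xi)$ be a random function independent of $v\sim\mathcal N(0,I_{d-r})$. For every integer $R\ge1$,*
$$\mathbb E\big(\mathbb E_\xi[\mathrm{He}_R(\langle\hat u,v\rangle)H(\xi)]\big)^2\le C_R\,d^{-R/2}\,\mathbb EH^2 .$$

*Proof.* Condition on $H$ and let $\xi'$ be an independent copy of $\xi$. The left side equals $R!\,\mathbb E[H(\xi)H(\xi')\langle\hat u,\hat u'\rangle^R]$. Apply Cauchy–Schwarz and $\mathbb E\langle\hat u,\hat u'\rangle^{2R}\le C_Rd^{-R}$. ∎

**Lemma B.2 (Differentiating in the second-layer weight).** *Fix $b$, integers $0\le j\le J$, and $\varepsilon>0$. Let $\alpha(w^0)\lesssim L$ be a weight that may depend on the batch, where $L$ is at most a fixed power of $d$. There are a polynomial $\pi$ not depending on $d$, with $\mathbb E\pi^{(i)}(G)=\mu_i(b)$ for $i\le J$, and a weight $\tilde\alpha(w^0,a)\lesssim d^\varepsilon L$, such that*
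$$\mathbb E\,\big\|\mathbb E_{w^0,a}[\tilde\alpha\,\phi_\xi]-\mathbb E_{w^0}[\alpha\,\pi^{(j)}(U)\langle\Delta,x\rangle^j]\big\|^2\to0,$$
*uniformly over bounded $b$.*

*Proof.* Let $h$ be a negative power of $d$ with $h\ge\delta_0$ and $h^{-j-1}\le d^\varepsilon$. Let $\pi$ be the Hermite truncation of $\sigma(\cdot+b)$ at a degree $K>J$, and let $\vartheta=\sigma(\cdot+b)-\pi$.

Choose a polynomial $W$ with $\frac12\int_{-1}^1W(a)a^i\,da=j!\,\mathbf 1\{i=j\}$ for $0\le i\le K$, and set
$$\tilde\alpha=\alpha\,h^{-j-1}\,W(a/h)\,\mathbf 1\{|a|\le h\}.$$
Since $\langle w,x\rangle=U+a\langle\Delta,x\rangle$, Taylor's formula gives the exact identity
$$\mathbb E_a[\tilde\alpha\,\pi(\langle w,x\rangle)]=\alpha\,\pi^{(j)}(U)\langle\Delta,x\rangle^j.$$

It remains to bound the contribution of $\vartheta$. Its squared norm is the average of $\tilde\alpha\tilde\alpha'\,\Psi(\Lambda)$ over two independent neurons. Here $\Lambda$ is the covariance of $(\langle w,x\rangle,\langle w',x\rangle)$, and $\Psi(\Lambda)=\mathbb E_{Z\sim\mathcal N(0,\Lambda)}[\vartheta(Z_1)\vartheta(Z_2)]$.

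By Price's theorem, an $i$-th derivative of $\Psi$ at $I$ is a combination of products $\mathbb E\vartheta^{(p)}(G)\,\mathbb E\vartheta^{(p')}(G)$ with $p+p'=2i$. These vanish for $i\le K$. Also $|\Psi(\Lambda)|\le C(1+|\Lambda|)^K$. Therefore $|\Psi(\Lambda)|\le C|\Lambda-I|^{K+1}$ for all $\Lambda\succeq0$.

When $|a|,|a'|\le h$, Lemma 1 gives $|\Lambda-I|\lesssim\delta_0+h\lesssim h$. By Hölder's inequality the expected squared norm is at most $CL^2h^{K-2j-1}$. This tends to zero for a large enough fixed $K$. ∎

We also use the **matrix Chernoff bound** (Tropp, 2012). If $X_l$ are independent positive semidefinite $D\times D$ matrices with $X_l\preceq LI$ and $\sum_l\mathbb EX_l\succeq MI$, then $\sum_lX_l\succeq\frac M2I$ with probability at least $1-De^{-M/(8L)}$.

**Lemma B.3 (Ridge regression).** *If $\lambda=d^{-\ell}$ with $0<\ell<\kappa$, then*
$$\mathcal R(\lambda)\le\min_c\big\{\|f_c-g\|^2+\lambda|c|^2\big\}+o_{\mathbb P}(1).$$

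*Proof.* Let $c_\lambda$ be the minimizer on the right. Let $\mathsf C=\mathbb E_x\Phi\Phi^\top$, and let $\hat{\mathsf C}$ be its empirical version. Lemma 1 gives $|\Phi(x)|\lesssim1$. Fix $0<\varepsilon<\kappa-\ell$.

Conditionally on the features, apply the Chernoff bound to the $N$ sample values of
$$(\mathsf C+\lambda)^{-1/2}\big(\Phi\Phi^\top\mathbf 1\{|\Phi|^2\le d^\varepsilon\}+\lambda\big)(\mathsf C+\lambda)^{-1/2}.$$
Their norm is at most $1+d^\varepsilon/\lambda$, and their mean is $I-o_{\mathbb P}(1)$ in operator norm. Hence $\hat{\mathsf C}+\lambda\succeq(\mathsf C+\lambda)/3$ with probability tending to one.

We have $\hat c_\lambda-c_\lambda=(\hat{\mathsf C}+\lambda)^{-1}Z$, where
$$Z=\frac1N\sum_l(\tilde y_l-f_{c_\lambda}(\tilde x_l))\Phi(\tilde x_l)-\lambda c_\lambda$$
has mean zero. On the event above, $\|f_{\hat c_\lambda}-f_{c_\lambda}\|^2\le3|Z|^2/\lambda$.

Comparing with $c=0$ shows that $|c_\lambda|^2\le\|g\|^2/\lambda$ and that the residual $y-f_{c_\lambda}(x)$ has second moment at most $\mathbb Ey^2$. Its higher moments are therefore polynomially bounded. Splitting on $|\Phi|^2\le d^\varepsilon$ gives $\mathbb E|Z|^2\le Cd^\varepsilon/N=o(\lambda)$, which proves the lemma. ∎

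## Appendix C: Proofs of the main results

### C.1 Proof of Theorem 2

The construction uses finitely many coefficients $\mu_i(b)$. Choose a set $\mathcal B$ of fixed positive probability on which these are bounded away from zero. We build a weight for each $b\in\mathcal B$, with uniform bounds, and then multiply it by $\mathbf 1_{\mathcal B}(b)/\mathbb P(\mathcal B)$. We drop $b$ from the notation $\mu_i(b)$. Limits below are in $L^2$ over the batch and the test point.

By Lemma B.2 and induction on the degree, it suffices to do the following for each $j\le J$. Using weights $\alpha\lesssim\delta^{-j}$ in that lemma, we produce polynomials in $z$ with bounded coefficients whose leading parts span the homogeneous polynomials of degree $j$.

Two facts will be used. First, for a fixed polynomial $H$,
$$\mathbb E_uH(\langle u,v\rangle)=\mathbb EH(G)+O(d^{-1/2}).\tag{4}$$
Indeed, given $v$, the variable $\langle u,v\rangle$ can be coupled to a standard Gaussian with error $O(d^{-1/2})$. The same argument applies to $\langle\hat u,v\rangle$, and to any $H$ whose local Lipschitz constant grows polynomially.

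Second, let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^r$. For $e\in\mathbb R^r$ and an integer $M\ge0$, the weight $\chi_M=(-\partial_e)^M\chi/p_\zeta$ is bounded. Integration by parts gives
$$\delta_0^{-M}\,\mathbb E[\chi_M(\zeta)H(\delta_0\zeta)]=\int\chi(\zeta)\,(\partial_e^MH)(\delta_0\zeta)\,d\zeta .\tag{5}$$

Finally, for a test point $x$, write
$$\frac{\langle\Delta,x\rangle}{\eta\theta}=\frac1n\sum_lT_l,\qquad T_l=y_l\,\sigma'(U_l+b)\Big(\langle z_l,z\rangle+\frac{\langle v_l,v\rangle}\theta\Big).$$

**Case 1: $\delta\asymp\delta_0$.** Apply Lemma B.2 with derivative order zero and $\alpha=\delta_0^{-j}\chi_j$. By (4) and (5), the resulting function is within $o(1)$ of
$$\partial_e^j\big|_{t=0}\,\mathbb E_G\,\pi(\langle t,z\rangle+\nu(t)G).$$
This equals $\mu_j\langle e,z\rangle^j$ plus a polynomial of lower degree with bounded coefficients. The powers $\langle e,z\rangle^j$ span the required space.

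**Case 2: $\delta\asymp\delta_{\rm s}\gg\delta_0$.** Here $s+\beta>1$. Otherwise we would have $k\ge2$, $\theta=1$ and $\eta\lesssim1$, so that $\delta_{\rm s}\lesssim\delta_0$. Consequently, $D:=|z|+|v|/\theta$ satisfies $D/\sqrt n\to0$ in every $L^p$.

Let $M=(k-1)j$ and $\alpha=\delta_{\rm s}^{-j}\chi_M$, and note that $\delta_{\rm s}^j=(\eta\theta)^j\delta_0^M$. Split $n^{-1}\sum_lT_l=\bar T+S$, where
$$\bar T=\langle A(t),z\rangle+B(t)\langle\hat u,v\rangle/\theta$$
is the mean over the batch. The function given by Lemma B.2 is $\sum_{i=0}^j\binom ji\mathcal F_i$, with
$$\mathcal F_i=\delta_0^{-M}\,\mathbb E_{w^0}\big[\chi_M\,\pi^{(j)}(U)\,\bar T^{j-i}S^i\big].$$

*The main term.* By (2), the Taylor expansion of $\bar T^j$ in $t$ starts with $\tilde\mu_k^j\langle\nabla Q(t),z\rangle^j$, which is homogeneous of degree $M$. Apply (5), move the evaluation point from $\delta_0\zeta$ to $0$ at a cost $O(\delta_0)$, and use (4). This gives
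$$\mathcal F_0\to M!\,\mu_j\,\mu_k^j\,\langle\nabla Q(e),z\rangle^j .$$
As $e$ varies, these powers span the homogeneous polynomials of degree $j$. A nonzero linear functional annihilating them would define a homogeneous polynomial vanishing on the range of $\nabla Q$, which Assumption 1 excludes.

*The terms $i\ge1$.* Take a second, independent initialization, marked by primes, and let $V(t,t')=\mathbb E_{\rm batch}[S^iS'^i]$. Then
$$\mathbb E_{\rm batch}\mathcal F_i^2=\delta_0^{-2M}\,\mathbb E_{w^0,w^{0\prime}}\big[\chi_M\chi_M'\,\pi^{(j)}(U)\pi^{(j)}(U')\,(\bar T\bar T')^{j-i}\,V(t,t')\big].\tag{6}$$
Discard the negligible event on which $|u|$ or $|u'|$ leaves $[1/2,2]$, or $|\langle\hat u,\hat u'\rangle|>1/2$. This event does not involve $\zeta$ or $\zeta'$. We claim that every derivative of $V$ is bounded by $C(D/\sqrt n)^{2i}$ for $|t|,|t'|\le\delta_0$.

The Gaussian vector $(z_1,U_1,U_1')$ has a uniformly nondegenerate covariance that is smooth in $(t,t')$. The variable $\langle v_1,v\rangle$ is a combination of $\langle u,v_1\rangle$ and $\langle u',v_1\rangle$ with coefficients at most $C|v|$, plus an independent Gaussian of variance at most $|v|^2$. This decomposition does not depend on $(t,t')$.

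Substitute $\langle u,v_1\rangle=(U_1-\langle t,z_1\rangle)/\nu(t)$, and likewise for $u'$. Then $\mathbb E[T_1^pT_1'^{p'}]$ becomes a finite sum of expectations of fixed functions of $(z_1,U_1,U'_1)$ with polynomial growth. Their coefficients are smooth in $(t,t')$, with all derivatives bounded by $CD^{p+p'}$. By Price's theorem, the derivatives of $\mathbb E[T_1^pT_1'^{p'}]$ obey the same bound.

In the expansion of $V$, each sample index must occur at least twice, so at most $i$ distinct indices occur. Thus $V$ is a bounded number of products of the moments above, of total degree $2i$, with coefficients $O(n^{-i})$. This proves the claim.

Applying (5) in both $\zeta$ and $\zeta'$ to (6) now gives $\mathbb E\mathcal F_i^2\to0$.

**Case 3: $\delta\asymp\delta_{\rm f}\gg\delta_0$.** Since $\delta_{\rm f}/\delta_0=\rho\sqrt\theta$, we have $\beta>0$, and again $D/\sqrt n\to0$. For a large fixed integer $R$, set
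$$\psi_l=y_l\,\langle e,z_l\rangle\,\mathrm{He}_R(\langle\hat u,v_l\rangle),\qquad\alpha=(\eta\theta)^{-j}\sum_{l_1,\dots,l_j\text{ distinct}}\psi_{l_1}\cdots\psi_{l_j}.$$
Given $w^0$, the $\psi_l$ are independent and centered. In an even moment of the sum, every index must occur at least twice. The sum is therefore $O(n^{j/2})$, and $\alpha\lesssim\delta_{\rm f}^{-j}$.

The function given by Lemma B.2 is
$$n^{-j}\sum_{l_1,\dots,l_j\text{ distinct}}\ \sum_{l_1',\dots,l_j'}\mathbb E_{w^0}\big[\pi^{(j)}(U)\,\psi_{l_1}\cdots\psi_{l_j}\,T_{l_1'}\cdots T_{l_j'}\big].$$
Suppose an unprimed index $l$ is absent from the primed ones. Then $v_l$ enters the term only through $\mathrm{He}_R(\langle\hat u,v_l\rangle)$. Since $T_{l'}\lesssim\sqrt d$, Lemma B.1 bounds the $L^2$ norm of the term by $C_Rd^{j/2-R/4}$. There are at most $n^{2j}$ such terms, so their total vanishes when $R$ is large enough.

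In the remaining terms, the primed indices are a permutation of the unprimed ones. With $X_l=\psi_lT_l$, they sum to
$$j!\,\mathbb E_{w^0}\Big[\pi^{(j)}(U)\ n^{-j}\!\!\sum_{l_1,\dots,l_j\text{ distinct}}\!\!X_{l_1}\cdots X_{l_j}\Big].\tag{7}$$
Given $(w^0,x)$, the $X_l$ are i.i.d. with second moment at most $CD^2$. Let $\Xi=\mathbb E[y_1^2z_1z_1^\top]$, which is positive definite. We have $U_1-\langle\hat u,v_1\rangle\lesssim\delta_0$, and the covariance of $(z_1,U_1)$ is $I+O(\delta_0)$. Also $\mathbb E[\mathrm{He}_R(G)\sigma'(G+b)]=\mu_{R+1}$. By Price's theorem, the conditional mean of $X_l$ is
$$\bar X=\mu_{R+1}\langle\Xi e,z\rangle+O(\delta_0+1/\theta).$$
The normalized sum in (7) has conditional mean $(1+O(1/n))\bar X^j$. Its conditional variance is at most $C\sum_{i=1}^j(D^2/n)^i\bar X^{2(j-i)}$, which tends to zero in every $L^p$. By (4), expression (7) therefore converges to $j!\,\mu_j\,\mu_{R+1}^j\langle\Xi e,z\rangle^j$. These powers span the required space. ∎

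### C.2 Proof of Theorem 3

In both parts we obtain the bound with $d^{-C\varepsilon}$ in place of $d^{-\varepsilon}$, for all small $\varepsilon>0$. This suffices.

**(a)** Work on the event of Lemma 1, together with $\max_i|\tau_i|\le d^\varepsilon$. Condition on a value of $(z,\langle\bar\omega,v\rangle)$ in the ball of radius $d^{-\varepsilon}$. This ball has probability of order $d^{-(r+1)\varepsilon}$.

Under this conditioning, $\phi_i=\sigma(|\omega_i^\perp|G_i+b_i')$. The pairs $(|\omega_i^\perp|,b_i')$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$. The $G_i$ are jointly Gaussian and standard, with pairwise correlations at most $4\delta_0^{1/2}$ in absolute value.

Fix $K$ such that $m(4\delta_0^{1/2})^K\le1/2$ for large $d$. By Gershgorin's theorem, for every $j\ge K$ the entrywise $j$-th power of the correlation matrix is at least $I/2$. Let $\hat\phi_{ij}$ be the $j$-th normalized Hermite coefficient of $\phi_i$ as a function of $G_i$. Different degrees are orthogonal, so the conditional second moment of $\sum_ic_i\phi_i$ is at least
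$$\frac12\sum_ic_i^2\sum_{j\ge K}\hat\phi_{ij}^2 .$$
The inner sum is continuous in $(|\omega_i^\perp|,b_i')$. It is positive because $\sigma$ is not a polynomial, and hence bounded below by compactness. Integrating over the ball proves (a).

**(b)** Let $h=d^{-\varepsilon}\ge\delta_0$. Fix a large integer $R$, and a set $\mathcal B$ of positive probability on which $|\mu_R(b)|$ is bounded below. For $l\le N$, define
$$\psi_l(\xi)=\frac{\mathbf 1\{|a|\le h,\ b\in\mathcal B\}}{h\,\mathbb P(\mathcal B)\,\mu_R(b)}\,\mathrm{He}_R(\langle\hat u,\tilde v_l\rangle).$$
Consider the $N\times N$ matrices
$$\bar{\mathsf K}_{ll'}=\mathbb E_\xi[\phi_\xi(\tilde x_l)\phi_\xi(\tilde x_{l'})],\qquad\mathsf M_{ll'}=\mathbb E_\xi[\psi_l\,\phi_\xi(\tilde x_{l'})],\qquad\mathsf N_{ll'}=\mathbb E_\xi[\psi_l\psi_{l'}].$$
By Lemma B.1, the off-diagonal entries of $\mathsf M$ and $\mathsf N$ have $L^2$ norm at most $C_Rh^{-2}d^{-R/4}$. For large $R$, the off-diagonal parts therefore tend to zero in Frobenius norm.

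When $|a|\le h$, Lemma 1 and the Lipschitz property give $\phi_\xi(\tilde x_l)=\sigma(\langle\hat u,\tilde v_l\rangle+b)+O(h)$. Hence $\mathsf M_{ll}=1+O(h)$ by (4). Also $\mathsf N_{ll}\lesssim h^{-2}$. With probability tending to one, $\|\mathsf M-I\|_{\rm op}\le1/2$ and $\|\mathsf N\|_{\rm op}\le h^{-3}$.

For a unit vector $c\in\mathbb R^N$, Cauchy–Schwarz gives
$$\tfrac14\le(c^\top\mathsf Mc)^2\le(c^\top\mathsf Nc)(c^\top\bar{\mathsf K}c).$$
Thus $\bar{\mathsf K}\succeq h^3I/4$.

Given both samples, $\mathsf K$ is the average of $m$ i.i.d. rank-one matrices with mean $\bar{\mathsf K}$ and trace $O(N)$. Replace those with trace above $N/h$ by zero. With probability tending to one, this changes the mean by $o(h^3)$. The Chernoff bound then gives $\mathsf K\succeq h^3I/10$, with conditional failure probability at most $N\exp(-mh^4/(40N))$. This tends to zero for small $\varepsilon$. ∎

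### C.3 Proof of Theorem 4

**Upper bound.** Let $J$ be the largest integer with $J\gamma<\kappa$, and fix $\ell\in(J\gamma,\kappa)$. If $\gamma=0$, take $\ell=\kappa/2$ and an arbitrary fixed $J$.

Apply Theorem 2 to $P=\sum_{j\le J}g_j$, with $2\varepsilon<\ell-J\gamma$, and set $c_i=\alpha(\xi_i)/\sqrt m$. Then
$$\lambda\,\mathbb E|c|^2\le Cd^{J\gamma+2\varepsilon-\ell}\to0\qquad\text{for }\lambda=d^{-\ell}.$$
The neurons are i.i.d. given the batch, so
$$\mathbb E\,\big\|f_c-\mathbb E_\xi[\alpha\phi_\xi]\big\|^2\le\frac1m\mathbb E\big[\alpha^2\|\phi_\xi\|^2\big]\le Cd^{J\gamma+2\varepsilon-\kappa}\to0 .$$
Lemma B.3 gives $\mathcal R(d^{-\ell})\le\sum_{j>J}\|g_j\|^2+o_{\mathbb P}(1)$. If $\gamma=0$, let $J\to\infty$.

**Lower bound.** There is nothing to prove if $\gamma=0$. Otherwise let $J=\lfloor\kappa/\gamma\rfloor$, and let $\mathsf P$ project onto the Hermite polynomials in $z$ of degree greater than $J$.

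Conditioning on $z$ multiplies the norm of the degree-$j$ component of $\phi_i$ by $\big(|\tau_i|/\sqrt{|\tau_i|^2+|\omega_i|^2}\big)^j$. Hence $\|\mathsf P\phi_i\|\le\|\phi_i\|\,(|\tau_i|/|\omega_i|)^{J+1}$. By Cauchy–Schwarz,
$$\|\mathsf Pf_c\|^2\le|c|^2\ \mathbb E_x|\Phi|^2\ \max_i\big(|\tau_i|/|\omega_i|\big)^{2J+2}.\tag{8}$$
By Lemma 1, with probability tending to one the right side is at most $|c|^2d^{\varepsilon-(J+1)\gamma}$ for all $c$.

We next bound $|\hat c_\lambda|$, simultaneously for all $\lambda\ge0$.

- Suppose $m\lesssim N$. We may assume $\|f_{\hat c_\lambda}\|\le2\|g\|$, since otherwise $\mathcal R(\lambda)\ge\|g\|^2$. Theorem 3(a) gives $|\hat c_\lambda|^2\le Cd^\varepsilon m$.
- Otherwise $m/N$ grows as a positive power of $d$. Theorem 3(b) gives
$$|\hat c_\lambda|^2=\tilde y^\top\mathsf K(\mathsf K+N\lambda)^{-2}\tilde y\le d^\varepsilon|\tilde y|^2\le Cd^\varepsilon N.$$

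In both cases $\|\mathsf Pf_{\hat c_\lambda}\|^2\le Cd^{\kappa+2\varepsilon-(J+1)\gamma}$, which tends to zero for small $\varepsilon$. The lower bound follows from $\mathcal R(\lambda)^{1/2}\ge\|\mathsf Pg\|-\|\mathsf Pf_{\hat c_\lambda}\|$. ∎

**Proof of the remark on larger steps.** If $\gamma_*>0$, the step with $\rho=1$ is admissible. A larger step replaces each $a_i$ by some real number $a_i'$, leaving the vectors $\Delta_i$ of that step unchanged.

By Appendix A.2, the $v$-block of $\Delta_i$ has inner product $O(\delta_0)$ with $u_i$. Its squared norm is $\mathbb Ey^2\,\mathbb E\sigma'(G+b_i)^2+O(\delta_0)$, which is bounded below outside a negligible event. With probability tending to one, we therefore have, for all $i$,
$$|\omega_i|\ge C^{-1}(1+|a_i'|),\qquad|\tau_i|\le d^{\varepsilon-\gamma_*/2}(1+|a_i'|).$$
Comparing with $c=0$ gives $\lambda|\hat c_\lambda|^2\le|\tilde y|^2/N$. For the stated penalties this implies $|\hat c_\lambda|^2\,\mathbb E_x|\Phi|^2\le Cd^\kappa$, and (8) gives the lower bound as before. ∎
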